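# Minimax Rates in the Random Coefficient Model with Coefficients on an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a few latent traits drive all $d$ coefficients of a linear random coefficient model, the coefficients have no Lebesgue density. We study the case in which they lie on an unknown compact $k$-dimensional $C^\gamma$ manifold without boundary, $\gamma\ge2$, and have a density on it that is bounded above and away from zero. The density of the normalized regressors is assumed to be bounded, and known or accurately estimated. If it is also bounded away from zero, the minimax Hausdorff risk for the manifold has exact order $(\log n)^2/n$ for $k=1$, $n^{-\gamma/(2\gamma+1)}$ for $k=2$, and $(\log n/n)^{\gamma/(2\gamma+2k-3)}$ for $k\ge3$. A density of Hölder smoothness $s\le\gamma-1$ on the manifold has minimax integrated squared risk of order $n^{-2s/(2s+2k-1)}$. This is the rate of Hoderlein, Klemelä and Mammen with $k$ in place of $d$. If the design density is bounded away from zero only near some set of directions, as with an intercept and Gaussian regressors, the same rates hold for the part of the manifold that has a normal in this set.

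**Keywords:** Random Coefficient Model, Radon Transform, Manifold Estimation, Minimax Lower Bounds.

## 1 Introduction

Individuals may differ in many marginal effects although they differ in only a few underlying traits. Consider the random coefficient model

$$Y_i=\beta_i^TX_i,\qquad i=1,\dots,n, \tag{1}$$

where the unobserved vector $\beta_i\in\mathbf R^d$ is independent of the regressors $X_i$. Hoderlein, Klemelä and Mammen (2010), henceforth HKM, estimate the density of $\beta_i$ by inverting a Radon transform. For smoothness $s$ their integrated squared error is of order $n^{-2s/(2s+2d-1)}$.

They point out three limitations. The rate deteriorates quickly with $d$. The density of $X_i/|X_i|$ has to be bounded away from zero, which forces infinite variances in a model with an intercept. Finally, degenerate coefficient distributions fall outside the theory.

This paper determines how far the rate improves under a degeneracy of unknown form. We suppose that $\beta_i$ lies on an unknown compact $k$-dimensional $C^\gamma$ manifold $M$ without boundary, with a density on $M$ that is bounded above and away from zero. For a known design whose density on the sphere is bounded above and away from zero, we obtain the following minimax rates. They are exact up to constant factors.

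| | Hausdorff risk for $M$, $\gamma\ge2$ | Integrated squared risk for the density, $0<s\le\gamma-1$ |
|---|---|---|
| $k=1$ | $(\log n)^2/n$ | $n^{-2s/(2s+1)}$ |
| $k=2$ | $n^{-\gamma/(2\gamma+1)}$ | $n^{-2s/(2s+3)}$ |
| $k\ge3$ | $(\log n/n)^{\gamma/(2\gamma+2k-3)}$ | $n^{-2s/(2s+2k-1)}$ |

The number of regressors enters only the constants. A curve is recovered almost at the rate $1/n$, although each individual reveals just one linear combination of the coefficients. The design condition can also be localized: to estimate $M$ and the density near a point, it suffices that the design density be bounded away from zero near one normal direction at that point.

Nonparametric work on (1) goes back to Beran and Hall (1992) and Beran, Feuerverger and Hall (1996). Holzmann and Meister (2020) find optimal pointwise rates for one regressor with polynomial tails, and Gaillac and Gautier (2022) treat regressors with limited variation. These rates concern Lebesgue densities. Minimum distance methods, introduced in this model by Beran and Millar (1994), do allow degenerate laws. The version of Lim, Ye and Han (2025) has sliced Wasserstein rates whose exponents decrease with $d$. For designs that omit an open set of directions, Cholaquidis (2026) obtains logarithmic minimax Wasserstein rates, both over all laws on a ball and over Sobolev balls.

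If the $\beta_i$ were observed, $M$ could be estimated at the rate $(\log n/n)^{\gamma/k}$; see Genovese et al. (2012) and Kim and Zhou (2015) for $\gamma=2$, and Aamari and Levrard (2019) for integer $\gamma$. Berenfeld and Hoffmann (2021) estimate the density in that setting. We know of no earlier minimax rates for either problem in model (1).

Several ideas are borrowed. The weighting of observations is that of HKM, and the use of local polynomial charts follows Aamari and Levrard (2019). That tomographic data show a singularity through its normal directions is the principle of Quinto (1993). Elongated test functions were used for Radon inversion by Candès and Donoho (2002). Two further arguments produce the exact logarithms: an average over many aspect ratios for surfaces, and a least favorable curve that bends on many scales.

Section 2 gives the model and the identifying relation, and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

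## 2 Identification of Local Features of a Degenerate Distribution

Put $S_i=X_i/|X_i|$ and $U_i=Y_i/|X_i|$, so that $U_i=S_i^T\beta_i$. Let $f_S$ be the density of $S_i$ with respect to the uniform probability measure $\sigma$ on the unit sphere. Multiplying $(S_i,U_i)$ by an independent random sign preserves the model, so we take $f_S$ to be even. The lower bounds do not use this symmetry. The law of $\beta_i$ is $\mu$, and $\mu(\phi)=\int\phi\,d\mu$.

Fix $1\le k<d$, $\gamma\ge2$ and $\Lambda\ge1$, and put $m=\lceil\gamma\rceil-1$. The $C^\gamma$ norm bounds the derivatives up to order $m$ and the $(\gamma-m)$-Hölder constant of the $m$-th derivative. The class $\mathcal M$ consists of the laws $\mu$ with the following properties.

* The support $M$ is a compact subset of the unit ball.
* For each $x\in M$ there are a $k$-dimensional subspace $T_x$ and a map $G_x:T_x\to T_x^\perp$ with $G_x(0)=0$, $DG_x(0)=0$ and $\|G_x\|_{C^\gamma}\le\Lambda$, such that $M$ coincides with $\{x+z+G_x(z):z\in T_x\}$ in the ball $B(x,1/\Lambda)$.
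* With respect to $k$-dimensional volume on $M$, the law $\mu$ has a density $f$ with $1/\Lambda\le f\le\Lambda$.

Fix a nonempty closed symmetric set $\Omega$ of directions and a number $0<\varrho<1$. Let $\Omega_j$ be the set of directions within angle $j\varrho$ of $\Omega$, and put

$$V_j(M)=\{x\in M:\ T_x^\perp\cap\Omega_j\ne\emptyset\}.$$

We call $V_0(M)$ the *visible part* of $M$. It is nonempty, since it contains the maximizers of $x\mapsto v^Tx$ for $v\in\Omega$. Our loss for a set estimator is

$$D(\hat M,M)=\max\Big\{\sup_{x\in V_0(M)}\operatorname{dist}(x,\hat M),\ \sup_{x\in\hat M}\operatorname{dist}(x,M)\Big\}.$$

Thus $\hat M$ has to cover the visible part and to stay close to $M$. If all of $M$ is visible, in particular if $\Omega$ is the whole sphere, $D$ is the Hausdorff distance.

For a real Schwartz function $\phi$ with Fourier transform $\tilde\phi(\omega)=\int e^{i\omega^Tb}\phi(b)\,db$, define

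$$K_\phi(v,u)=c_d\int_{\mathbf R}|t|^{d-1}\tilde\phi(tv)e^{-itu}\,dt,$$

where $2(2\pi)^dc_d$ is the area of the unit sphere. Fourier inversion in polar coordinates gives $\int K_\phi(v,v^Tb)\,d\sigma(v)=\phi(b)$. Hence

$$\mu(\phi)=\mathbb E\big[K_\phi(S_i,U_i)/f_S(S_i)\big], \tag{2}$$

provided that $f_S$ is positive in the directions of the support of $\tilde\phi$. Terms with $K_\phi=0$ count as zero. Relation (2) needs neither a Lebesgue density for $\mu$ nor a design with full support.

## 3 A Sample Counterpart Estimator

Given an approximation $\hat f_S$ of $f_S$, the empirical version of (2) is

$$\hat I(\phi)=\frac1n\sum_{i=1}^n\frac{K_\phi(S_i,U_i)}{\hat f_S(S_i)}.$$

The estimator of HKM corresponds to a radial $\phi$. We use functions adapted to a candidate tangent plane.

Let $a$ be a Schwartz probability density on $\mathbf R^k$ whose Fourier transform is supported in $B(0,\varrho/10)$. Let $e$ be the last basis vector of $\mathbf R^{d-k}$. Let $\psi$ be a real Schwartz function on $\mathbf R^{d-k}$ whose Fourier transform is supported in $B(e,\varrho/10)\cup B(-e,\varrho/10)$ and which satisfies

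$$|\psi(y)-1|\le C|y|^J,\qquad J=\lceil4k\gamma\rceil. \tag{3}$$

To construct $\psi$, multiply $\cos(e^Ty)$ by a band-limited function to get $\psi_0$ with the required Fourier support and $\psi_0(0)=1$. Then multiply by the Taylor polynomial of degree $J$ of $1/\psi_0$. Multiplication by a polynomial does not enlarge the Fourier support.

A *frame* is a pair $(x,O)$, where $|x|\le1$ and $O$ is an orthogonal matrix whose last column lies in $\Omega_2$. It defines coordinates $(z,y)=O^T(b-x)\in\mathbf R^k\times\mathbf R^{d-k}$. Choose a bandwidth $h$ and aspect ratios as follows, where $R\ge1$ and $C_0$ are constants fixed in the proofs.

| | $h$ | $\theta_*$ | $\Theta$ |
|---|---|---|---|
| $k=1$ | $C_0\,n^{-1/2}\log n$ | $Rh$ | not used |
| $k=2$ | $n^{-1/(2\gamma+1)}$ | $h^{1/4}$ | $\{1,\frac12,\frac14,\dots\}\cap[\theta_*^{1/2},1]$ |
| $k\ge3$ | $(\log n/n)^{1/(2\gamma+2k-3)}$ | $h^{1/(2k)}$ | $\{1\}$ |

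Write $\zeta=z/h$, $\eta=y/h$ and $\Psi(\eta)=|\Theta|^{-1}\sum_{\theta\in\Theta}\psi(\eta/\theta)$. Each frame carries the following test functions and tolerances:

$$\begin{aligned}
\phi_*&=a(\zeta)\psi(\eta/\theta_*),&&& t(\phi_*)&=h^k/(4\Lambda),\\
\phi_\alpha&=\zeta^\alpha a(\zeta)\psi(\eta),&&|\alpha|\le2m,& t(\phi_\alpha)&=h^{k+\gamma-2},\\
\phi_{\alpha,j}&=\zeta^\alpha a(\zeta)\,\eta_j\Psi(\eta),&&|\alpha|\le m,\ j\le d-k,\quad& t(\phi_{\alpha,j})&=C_0h^{k+\gamma-1}.
\end{aligned}$$

For $k=1$ only $\phi_*$ is used.

Fix a sequence that is dense in $\mathcal M$ for the Wasserstein distance $W_1$. Let $\hat\mu$ be its first member with $|\hat I(\phi)-\hat\mu(\phi)|\le t(\phi)$ for all frames and all test functions. If there is none, take the first member of the sequence. Our estimator of the manifold is

$$\hat M=V_1(\operatorname{supp}\hat\mu).$$

To estimate the density, compute $\hat M$ from one half of the sample and $\hat I$ from the other. For $|b|\le1$, take a nearest point of $\hat M$. Choose a frame $(b,O)$ whose first $k$ columns span the tangent space of $\operatorname{supp}\hat\mu$ at that point, making all choices measurably.

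Let $a_1$ be a real Schwartz function on $\mathbf R^k$ whose Fourier transform equals one near zero and is supported in $B(0,\varrho/10)$. Put $a_2(\zeta)=a_1(\zeta)-2^{-k}a_1(\zeta/2)$ and $h_l=2^ln^{-1/(2s+2k-1)}$. Let $l_*=0$ if $k\ge2$, and $l_*=\lceil\log_2\log n\rceil$ if $k=1$. Then $\hat f(b)$ is $\hat I(\phi)$, truncated to $[0,\Lambda]$, where

$$\phi=\sum_{0\le l<l_*}h_l^{-k}a_2(z/h_l)\psi(y/h_l)+h_{l_*}^{-k}a_1(z/h_{l_*})\psi(y/h_{l_*}). \tag{4}$$

## 4 Large Sample Behavior

### 4.1 Rate Optimality for the Manifold

We work under the following assumptions.

**(B1)** The pairs $(S_i,\beta_i)$ are i.i.d., and $S_i$ is independent of $\beta_i$.

**(B2)** The law $\mu$ belongs to $\mathcal M$.

**(B3)** The function $\hat f_S$ is nonrandom, and $\sup_{\Omega_3}|f_S/\hat f_S-1|\le C_S\,n^{-1/2+1/(4\gamma+4k)}$.

**(B4)** We have $f_S\le C_S$ on the sphere and $f_S\ge1/C_S$ on $\Omega_3$.

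For a known design, (B3) holds with $\hat f_S=f_S$. One may also estimate $f_S$ from a separate part of the sample and condition on that part. If (B3) then holds with probability tending to one, our upper bounds hold in probability. By Appendix A of HKM, a kernel estimator achieves this when $f_S$ has sufficiently many derivatives. The number required grows with $d$.

Constants $c,C>0$ may depend on $d,k,\gamma,s,\Lambda,\varrho$ and $C_S$, but not on $n$ or $\mu$. Put

$$\varepsilon_n=\begin{cases}(\log n)^2/n,&k=1,\\ n^{-\gamma/(2\gamma+1)},&k=2,\\ (\log n/n)^{\gamma/(2\gamma+2k-3)},&k\ge3.\end{cases}$$

**Theorem 1** *Under (B1)–(B4), for suitable $R$ and $C_0$ and all large $n$,*

$$\sup_{\mu\in\mathcal M}\mathbb E\,D(\hat M,M)\le C\varepsilon_n.$$

**Theorem 2** *Assume (B1) and (B4), and let $\Lambda$ exceed a constant that depends only on $d,k,\gamma$. For all large $n$, every set estimator $\check M$, even one that uses $f_S$, satisfies*

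$$\sup_{\mu\in\mathcal M}\mathbb E\,D(\check M,M)\ge c\,\varepsilon_n.$$

**Remark 1** A supremum loss usually costs a logarithm, but for $k=2$ none appears. Directions at angle about $\theta$ from the normal space have probability of order $\theta^k$. Each carries information of order $\theta^{-2}$ about the displacement of a flat piece. For $k=2$, all dyadic angles therefore contribute equally. The average in $\Psi$ collects about $\log n$ of them, which cancels the cost of uniformity.

**Remark 2** For $k=1$, smoothness beyond $\gamma=2$ does not improve the minimax rate. One logarithm comes from the unknown location of a bump. The other comes from the rest of the curve, which can cross the informative lines through the bump at very small angles. This raises the density of the observations by a factor $\log n$ exactly where the bump would be seen.

### 4.2 Rate Optimality for the Density

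Let $\mathcal M_s$ consist of the $\mu\in\mathcal M$ for which, at each $x\in M$, the function $z\mapsto f(x+z+G_x(z))$ has $C^s$ norm at most $\Lambda$ on $\{|z|\le1/(2\Lambda)\}$.

**Theorem 3** *Let $0<s\le\gamma-1$. Under (B1)–(B4), for all large $n$,*

$$\sup_{\mu\in\mathcal M_s}\mathbb E\int_{V_0(M)}(\hat f-f)^2\,d\mathrm{vol}\le C\,n^{-2s/(2s+2k-1)}.$$

*If $\Lambda$ is as in Theorem 2, the same supremum is at least $c\,n^{-2s/(2s+2k-1)}$ for every estimator, even one that is given $M$ and $f_S$.*

### 4.3 Discussion of Condition (B4)

If $\Omega$ is the whole sphere, (B4) gives the bounds on the design density that HKM assume. Now let $X_{i,1}\equiv1$, and let the other regressors have density $f_X$. Then $f_S(v)$ is proportional to $|v_1|^{-d}f_X(v_2/v_1,\dots,v_d/v_1)$.

For nondegenerate Gaussian regressors, as in the simulations of HKM, this density is smooth and bounded, and it vanishes only where $v_1=0$. Hence (B4) holds with $\Omega=\{|v_1|\ge t\}$ for any $0<t<1$ and small $\varrho$. A point is visible exactly when the unit vector of the intercept axis has distance at least $t$ from its tangent space. If the intercept is a Lipschitz function of the slopes on $M$, every point is visible for small $t$. Theorem 1 then bounds the full Hausdorff risk.

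For bounded regressors, suppose that $f_X$ is bounded, and bounded away from zero on an open set. Then (B4) holds when $\Omega$ consists of the directions generated by a compact subset of this set. The visible points are the critical points of $b\mapsto x_0^Tb$ on $M$, as $x_0$ ranges over the corresponding regressor values.

## 5 Summary and Outlook

For coefficients on a smooth manifold, the rates on the visible part depend on the dimension of the manifold and not on the number of regressors. Our upper and lower bounds agree, including their logarithms.

The estimators use the parameters of the class, and we make no claim that $\hat\mu$ can be computed efficiently. We have not treated invisible parts, manifolds with boundary, or adaptation to $k$ and $\gamma$. Our least favorable manifolds are nearly flat, so it would also be of interest to find the rates for surfaces with curvature bounded from below.

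## Appendix: Proofs

### Preliminary Lemmas

Throughout, $n$ is large. We use three elementary facts about $\mu\in\mathcal M$.

1. For all $b$ and $r$, $\mu(B(b,r))\le Cr^k$.
2. Suppose that a $k$-plane makes a small angle with $T_x$. By the inverse function theorem, in a ball of fixed radius about $x$ the set $M$ is a graph $y=G(z)$ over that plane, with $\|G\|_{C^\gamma}\le C$. In this chart $\mu$ has the density $\rho=f\sqrt{\det(I+DG^TDG)}$, which lies in $[1/\Lambda,C]$.
3. Our test functions decay faster than any power of $|b-x|/h$. The complement of a ball of fixed radius about $x$ therefore contributes less than any power of $h$ to their integrals.

The first lemma concerns functions $\phi=g(z/h,y/(\theta h))$ in a frame. Here $g(\zeta,\eta)$ ranges over a fixed finite set of products of a monomial, one of $a(\zeta),a_1(\zeta),a_2(\zeta)$, and $\psi(\eta)$. Write $Z_\phi=K_\phi(S_1,U_1)/\hat f_S(S_1)$.

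**Lemma 4** *Let $0<\theta\le1$ and $0<h\le n^{-1/(2\gamma+2k-1)}$. Put $\ell=\log(1/h)$ if $k=1$, and $\ell=1$ otherwise. Then*

$$|Z_\phi|\le C\theta^{-k},\qquad \mathbb E|Z_\phi|\le Ch\ell,\qquad|\mathbb EZ_\phi-\mu(\phi)|\le C\sqrt{h/n}.$$

All bandwidths of Section 3 satisfy the condition on $h$.

**Proof.** Work in the coordinates of the frame, and put $A=h\operatorname{diag}(I_k,\theta I_{d-k})$. Then $\tilde\phi(\omega)=\det A\;\tilde g(A\omega)$. Every frequency in its support makes an angle of at most $\varrho$ with the last coordinate axis. Hence $K_\phi(v,\cdot)=0$ unless $v\in\Omega_3$, and there $\hat f_S\ge c$.

Substituting in the definition of $K_\phi$ gives

$$K_\phi(v,v^Tb)=\frac{\det A}{|Av|^d}\,K_g(w,w^TA^{-1}b),\qquad w=\frac{Av}{|Av|}. \tag{5}$$

The first factor is at most $\theta^{-k}$, and it is the Jacobian of the map $v\mapsto w$ of the sphere. Since $\tilde g$ is smooth and compactly supported away from zero, $|K_g(w,u)|\le C(1+|u|)^{-2}$. This proves the first claim. It also gives

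$$\int|K_\phi(v,v^Tb)|\,d\sigma(v)\le C\int\frac{d\sigma(w)}{(1+|w^TA^{-1}b|)^2}\le\frac{C}{1+|b|/h}. \tag{6}$$

By Fact 1, the $\mu$-integral of the right side is at most $Ch\ell$. This proves the second claim. By (2) and (B3), the bias is at most $Cn^{-1/2+1/(4\gamma+4k)}h\ell\le C\sqrt{h/n}$. □

The next two lemmas are deterministic. Let $\mu,\bar\mu\in\mathcal M$ have supports $M,\bar M$, and suppose that

$$|\mu(\phi)-\bar\mu(\phi)|\le2t(\phi)\quad\text{for all frames and test functions.} \tag{7}$$

Fix $x\in V_2(M)$ and a frame $(x,O)$ whose first $k$ columns span $T_x$. Near $x$, the set $M$ is a graph $y=G(z)$ with $|G(z)|\le\Lambda|z|^2$.

**Lemma 5** *If $R$ is large enough, then in a ball of fixed radius about $x$ the set $\bar M$ is a graph $y=\bar G(z)$ with*

$$\|\bar G\|_{C^\gamma}\le C,\qquad|\bar G(0)|\le C\theta_*h,\qquad\|D\bar G(0)\|\le C\theta_*.$$

**Proof.** For every $k$ we have $\theta_*\ge Rh$ and $\theta_*\to0$. On the graph of $G$ we have $|\eta|/\theta_*\le\Lambda|\zeta|^2/R$. Since $\psi$ is Lipschitz and $\psi(0)=1$,

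$$\mu(\phi_*)\ge h^k\big(\Lambda^{-1}-C/R-o(1)\big)\ge3h^k/(4\Lambda)$$

for large $R$. By (7), $\bar\mu(\phi_*)\ge h^k/(4\Lambda)$.

Outside the box $E=\{|z|\le rh,\ |y|\le r\theta_*h\}$ we have $|\phi_*|\le Cr^{-1}(1+|b-x|/h)^{-k-1}$. By Fact 1, this region contributes at most $Ch^k/r$ to $\bar\mu(\phi_*)$. For a large constant $r$ it follows that $\bar\mu(E)\ge ch^k$.

Pick $\bar x\in\bar M\cap E$, and let $\bar T$ be the tangent space of $\bar M$ there. Let $\Pi$ be the projection onto the $y$-coordinates, restricted to $\bar T$. Every point of $\bar M\cap E$ has the form $\bar x+u+O(h^2)$, where $u\in\bar T$ is its chart coordinate and $|u|\le Ch$. It follows that $|\Pi u|\le C\theta_*h$. If $\Pi\ne0$, the set of such $u$ has volume at most $Ch^k\theta_*/\|\Pi\|$. Since $\bar\mu(E)\ge ch^k$, we get $\|\Pi\|\le C\theta_*$.

Fact 2 now provides $\bar G$. At the $z$-coordinate of $\bar x$, which is $O(h)$, its value is $O(\theta_*h)$ and its derivative is $O(\theta_*)$. Taylor's formula transfers these bounds to $z=0$. □

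**Lemma 6** *If $k\ge2$, then $|\bar G(0)|\le Ch^\gamma$ and $\|D\bar G(0)\|\le Ch^{\gamma-1}$.*

**Proof.** Let $p$ and $\bar p$ be the Taylor polynomials of degree $m$ at zero of $\zeta\mapsto G(h\zeta)/h$ and $\zeta\mapsto\bar G(h\zeta)/h$. Both remainders are at most $Ch^{\gamma-1}|\zeta|^\gamma$. The polynomial $p$ has no constant or linear term, and its coefficients are $O(h)$.

Put $q=\bar p-p$, and let $\|q\|$ be the largest norm of a coefficient of $q$. Define

$$\Phi=a(\zeta)\,q(\zeta)^T\big[\eta\,\Psi(\eta)-p(\zeta)\psi(\eta)\big].$$

This is a combination of the $\phi_{\alpha,j}$ with coefficients $O(\|q\|)$ and of the $\phi_\alpha$ with coefficients $O(h\|q\|)$. By (7),

$$|\bar\mu(\Phi)-\mu(\Phi)|\le C\|q\|h^{k+\gamma-1}. \tag{8}$$

By Lemma 5, $|\eta|\le C\theta_*(1+|\zeta|)^2$ on both graphs. Every $\theta\in\Theta$ is at least $\theta_*^{1/2}$, and $\theta_*^{J/2}\le h^\gamma$. Thus (3) gives

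$$|\Psi(\eta)-1|+|\psi(\eta)-1|\le Ch^\gamma(1+|\zeta|)^{2J}$$

on both graphs. Replacing $\Psi$ and $\psi$ by one therefore changes each integral over a graph by $O(\|q\|h^{k+\gamma})$.

After this replacement, the bracket in $\Phi$ is a Taylor remainder on $M$. On $\bar M$ it is $q$ plus a Taylor remainder. Hence

$$|\mu(\Phi)|\le C\|q\|h^{k+\gamma-1},\qquad \bar\mu(\Phi)\ge\frac{h^k}{\Lambda}\int_{|\zeta|\le c/h}a|q|^2\,d\zeta-C\|q\|h^{k+\gamma-1}.$$

The integral is at least $c\|q\|^2$, since all norms on a finite-dimensional space are equivalent. With (8) we obtain $\|q\|\le Ch^{\gamma-1}$. Finally, $q(0)=\bar G(0)/h$ and $Dq(0)=D\bar G(0)$. □

**Lemma 7** *If $C_0$ is large enough, then with probability at least $1-n^{-2}$ we have $|\hat I(\phi)-\mu(\phi)|\le t(\phi)/2$ for all frames and test functions.*

**Proof.** The frames form a bounded subset of a Euclidean space of fixed dimension. All frequencies involved are bounded by a power of $n$, so $\hat I(\phi)$ and $\mu(\phi)$ are Lipschitz in the frame with constant $n^C$. A net of polynomial size therefore reduces the discretization error to $1/n$.

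Suppose that $\mathbb EZ_\phi^2\le v_n$ and $|Z_\phi|\le b_n$ for one type of test function, where $b_n\ge1$. We apply Bernstein's inequality on the net and add the bias from Lemma 4. With the required probability, and uniformly over frames,

$$|\hat I(\phi)-\mu(\phi)|\le C\Big(\sqrt{v_n\log n/n}+b_n\log n/n+\sqrt{h/n}\Big). \tag{9}$$

*Case $k=1$.* Lemma 4 gives $b_n=C/h$ and $v_n=C\log n$. Then (9) is at most $Cn^{-1/2}\log n=Ch/C_0$, with $C$ independent of $C_0$. This suffices.

*Case $k\ge2$.* Note that $h^{k+\gamma-1}$ equals $\sqrt{h/n}$ for $k=2$, and $\sqrt{h\log n/n}$ for $k\ge3$. For $\phi_*$ we may take $b_n=Ch^{-1/2}$ and $v_n=Ch^{1/2}$, so (9) is $o(h^k)$. For $\phi_\alpha$ we may take $b_n=C$ and $v_n=Ch$, so (9) is $o(h^{k+\gamma-2})$. If $k\ge3$, the same values apply to $\phi_{\alpha,j}$, and (9) is at most $Ch^{k+\gamma-1}$.

It remains to treat $\phi_{\alpha,j}$ for $k=2$. Write $\phi_{\alpha,j}=|\Theta|^{-1}\sum_\theta\theta\,\phi^\theta$, where $\phi^\theta=\zeta^\alpha a(\zeta)(\eta_j/\theta)\psi(\eta/\theta)$ is covered by Lemma 4. For $\theta\le\theta'$,

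$$\theta\theta'\,\mathbb E|Z_{\phi^\theta}Z_{\phi^{\theta'}}|\le\theta\theta'\,\|Z_{\phi^{\theta'}}\|_\infty\,\mathbb E|Z_{\phi^\theta}|\le Ch\,\theta/\theta'.$$

Summing over dyadic pairs gives $v_n=Ch/|\Theta|\le Ch/\log n$. We may take $b_n=Ch^{-1/8}$. Since $h\ge n^{-1/5}$, the bound (9) is at most $C\sqrt{h/n}=Ch^{k+\gamma-1}$. □

### Proof of Theorem 1

Work on the event of Lemma 7. For fixed $n$ the test functions have a common Lipschitz constant. Hence some member of the dense sequence meets all tolerances, and (7) holds with $\bar\mu=\hat\mu$.

Apply Lemma 5 if $k=1$, and Lemma 6 if $k\ge2$. For every $x\in V_2(M)$ we obtain a point $\bar x\in\bar M$ with

$$|x-\bar x|\le C\varepsilon_n,\qquad\angle(T_xM,T_{\bar x}\bar M)\le C\varepsilon_n/h\to0. \tag{10}$$

If $x\in V_0(M)$, the bound on the angle shows that $\bar x\in V_1(\bar M)=\hat M$. Condition (7) is symmetric in the two laws, so every point of $\hat M\subset V_2(\bar M)$ is also within $C\varepsilon_n$ of $M$. Thus $D(\hat M,M)\le C\varepsilon_n$. Outside the event we use $D\le2$. □

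### Proof of Theorem 2

**The hypotheses.** Rotate so that the $(k+1)$-th basis vector lies in $\Omega$. All our laws live in the span of the first $k+1$ basis vectors, with coordinates $(z,y)\in\mathbf R^k\times\mathbf R$. An observation is then equivalent to $(S,W)$, where

$$W=U/S_{k+1}=y-\lambda^Tz,\qquad\lambda=-(S_1,\dots,S_k)^T/S_{k+1},$$

and the subscripts on $S$ now denote coordinates. Under $\sigma$ the slope $\lambda$ has a multivariate Cauchy law. By (B4), its actual density $\pi$ is bounded.

Fix a smooth closed convex hypersurface $M_*$ of $\mathbf R^{k+1}$, inside the ball of radius $1/2$, that contains a flat disc $\{|z|\le2r_0,\ y=0\}$. Let $\mu_*$ be the uniform law on $M_*$. For a function $H$ supported in $\{|z|\le r_0\}$, let $\mu[H]$ be the image of $\mu_*$ when the points $(z,0)$ of the disc are moved to $(z,H(z))$. For large $\Lambda$, we have $\mu[H]\in\mathcal M$ whenever $\|H\|_{C^\gamma}$ is below a small constant.

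We shall take

$$\mu_0=\mu[H_0],\qquad\mu_j=\mu\big[H_0+\varepsilon\,w((\cdot-z_j)/h)\big],\quad j=1,\dots,N.$$

Here $\varepsilon=\kappa\varepsilon_n$ for a small constant $\kappa$. The bump $w$ is smooth and even, is supported in $B(0,2)$, and satisfies $0\le w\le1$, $w(0)\ge1/2$ and $|\nabla w|\le1$. The balls $B_j=B(z_j,2h)$ are disjoint, $|z_j|\le r_0/2$, and $H_0$ vanishes on each $B_j$. In both constructions below, $\tau=\varepsilon/h\to0$ and $\log N\asymp\log n$.

Let $P_j$ be the law of $(S,W)$ under $\mu_j$. Given an exceptional set of pairs $(\lambda,z)$ with $z\in B_j$, let $P_j^*$ be the law obtained by omitting the bump on that set.

**Lemma 8** *Suppose that, uniformly in $j$, the exceptional set has probability $o(1/n)$ and $n\chi^2(P_j^*,P_0)\le\frac12\log N$. Then the minimax risk is at least $\varepsilon/16$.*

**Proof.** Let $M_j$ be the support of $\mu_j$. The point $(z_j,\varepsilon w(0))$ is visible in $M_j$, and its distance from $M_i$ is at least $\varepsilon/2$ for $i\ne j$. Hence $D(\check M,M_j)<\varepsilon/4$ can hold for at most one $j$.

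By Fano's inequality, any test among the $P_j^{*\otimes n}$ has average error probability at least

$$1-\frac{n\max_j\mathrm{KL}(P_j^*,P_0)+\log2}{\log N}.$$

Since $\mathrm{KL}\le\chi^2$, this is at least $1/2-o(1)$. The total variation distance between $P_j^{*\otimes n}$ and $P_j^{\otimes n}$ is $o(1)$. So for some $j$ the loss is at least $\varepsilon/4$ with probability at least $1/4$. □

Fix $j$ and $\lambda\ne0$. Let $q_0$ and $q_1$ be the densities of the images of Lebesgue measure on $B_j$ under $z\mapsto-\lambda^Tz$ and under $z\mapsto\varepsilon w((z-z_j)/h)-\lambda^Tz$. The conditional laws of $W$ under $\mu_j$ and $\mu_0$ differ by a constant times $q_1-q_0$. By scaling, $\|q_0\|_2^2=Ch^{2k-1}/|\lambda|$.

If $|\lambda|\ge2\tau$, the map $z\mapsto z-\varepsilon w((z-z_j)/h)\lambda/|\lambda|^2$ is a diffeomorphism of $B_j$ whose Jacobian is within $\tau/|\lambda|$ of one. Composing it with $z\mapsto-\lambda^Tz$ gives the second map above. Therefore

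$$|q_1-q_0|\le\frac{2\tau}{|\lambda|}q_0,\qquad\|q_1-q_0\|_2^2\le\frac{C\tau^2h^{2k-1}}{|\lambda|^3}\qquad(|\lambda|\ge2\tau). \tag{11}$$

In what follows, the constants do not depend on $\kappa$.

**The case $k\ge2$.** Take $H_0=0$, a fixed $w$, the bandwidth $h$ of Section 3, and $N\asymp h^{-k}$. Then $\varepsilon=\kappa h^\gamma$, so all $\mu_j$ lie in $\mathcal M$ for small $\kappa$.

The flat disc shows that, given $\lambda$, the law of $W$ under $\mu_0$ dominates $c/|\lambda|$ times Lebesgue measure on $[-r_0|\lambda|,r_0|\lambda|]$. This interval carries $q_0$ and $q_1$ when $|\lambda|\ge4\varepsilon/r_0$. Declare the smaller slopes exceptional. The exceptional set has probability at most $C\varepsilon^kh^k$. This is $o(1/n)$, because $k\gamma+k>2\gamma+2k-3$. We obtain

$$\chi^2(P_j^*,P_0)\le C\int|\lambda|\,\|q_1-q_0\|_2^2\,\pi(\lambda)\,d\lambda. \tag{12}$$

By (11), the range $|\lambda|\ge2\tau$ contributes at most

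$$C\tau^2h^{2k-1}\int_{|\lambda|\ge2\tau}|\lambda|^{-2}\pi(\lambda)\,d\lambda.$$

The last integral is $O(1)$ for $k\ge3$ and $O(\log n)$ for $k=2$.

For $|\lambda|\le2\tau$ we use the projection argument of Kaufman (1968). Let $W(z)$ be either of the two maps. Smoothing its image measure with the uniform density on $[0,\delta]$ shows that

$$\|q_i\|_2^2\le\liminf_{\delta\to0}\frac1\delta\iint_{B_j\times B_j}\mathbf 1\{|W(z)-W(z')|\le\delta\}\,dz\,dz'.$$

The density exists whenever the right side is finite. For fixed $z,z'$, the slopes $|\lambda|\le2\tau$ for which the indicator equals one lie in a slab, and they have volume at most $C\tau^{k-1}\delta/|z-z'|$. By Fatou's lemma and $k\ge2$,

$$\int_{|\lambda|\le2\tau}\|q_i\|_2^2\,d\lambda\le C\tau^{k-1}\iint_{B_j\times B_j}\frac{dz\,dz'}{|z-z'|}\le C\tau^{k-1}h^{2k-1}.$$

So this range contributes at most $C\tau^kh^{2k-1}\le C\tau^2h^{2k-1}$ to (12).

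Since $\tau^2h^{2k-1}=\kappa^2h^{2\gamma+2k-3}$, we get $n\chi^2(P_j^*,P_0)\le C\kappa^2\log n$, both for $k=2$ and for $k\ge3$. Lemma 8 applies for small $\kappa$.

**The case $k=1$.** Put $L=\log n$, $Q=n^{1/(8\gamma+8)}$ and $h=Q^{-4}$. Thus $\varepsilon=\kappa L^2/n$. We write the slope as $\lambda=\tau t$.

*Step 1: the curves.* Let $w$ be the tent $(1-|\zeta|)_+$, convolved with an even mollifier of radius $L^{-3}$. It agrees with the tent except within $L^{-3}$ of $\{-1,0,1\}$. Define

$$\omega(t)=(1+t^2)^{-1/2}\sum_{i=-1}^1\big((t-i)^2+L^{-6}\big)^{-1/4},$$

$$r(t)=Q^{-3}\exp\Big(c_nL\int_{-2L}^t\omega\Big),\qquad|t|\le2L,$$

where $c_n$ is determined by $r(2L)=Q^{-2}$. Since $\int_{-2L}^{2L}\omega\asymp1$, we have $c_n\asymp1$.

Let $\xi$ be a fixed smooth function that equals one on $[-3/2,3/2]$ and is supported in $(-2,2)$. Define $H$ by

$$H(r(t))=\tau\,t\,r(t)\,\xi(t/L),$$

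and put $H=0$ outside $[Q^{-3},Q^{-2}]$. Take $N\asymp Q^2$ points $z_j$ that are $3Q^{-2}$ apart, and let $H_0=\sum_jH(\cdot-z_j)$. Since $2h<Q^{-3}$, this function vanishes on every $B_j$.

To check smoothness, regard $t$ as a function of $\log z$, where $z=r(t)$. Its derivative is $1/(c_nL\omega(t))$. On $[-2L,2L]$ we have $\omega\ge cL^{-3/2}$, and each derivative of $\omega$ is bounded by a power of $L$. Hence, for $1\le i\le\lceil\gamma\rceil$,

$$|H^{(i)}|\le\tau L^CQ^{3(i-1)}\le\varepsilon L^CQ^{4i}\le\varepsilon L^Cn^{1/2}\to0.$$

The bound $\varepsilon L^CQ^{4i}$ also holds for the derivatives of the bump. So all $\mu_j$ lie in $\mathcal M$.

*Step 2: the background density.* Translate so that $z_j=0$. If $|t|\le L$, then $q_0$ and $q_1$ are carried by $\{|u|\le3\varepsilon L\}$. We claim that on this interval the conditional law of $W$ under $\mu_0$ dominates Lebesgue measure multiplied by

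$$c\,L\,\omega(t)/\tau. \tag{13}$$

Consider the arc $z=r(t_1)$ with $|t_1-t|\le Q^{-1/2}$. On it,

$$W=\tau(t_1-t)r(t_1),\qquad\frac{dW}{dz}=\tau\Big(\frac1{c_nL\omega(t_1)}+t_1-t\Big).$$

Both $\omega$ and $|\omega'|/\omega$ are bounded by powers of $L$, whereas $Q$ is a power of $n$. Hence $dW/dz\asymp\tau/(L\omega(t))$ on the arc. The image of the arc contains all $u$ with $|u|\le\tau Q^{-7/2}=\varepsilon Q^{1/2}$, and this bound exceeds $3\varepsilon L$. Since $z$ has a constant density on the arc, (13) follows.

*Step 3: the divergence.* We split the slopes into three ranges and use $\pi(\lambda)\,d\lambda\le C\tau\,dt$.

For $|t|>L$, the law of $W$ under $\mu_0$ dominates $cq_0$. By (11), the conditional $\chi^2$ divergence is at most $Ch/t^2$. This range contributes at most $C\tau h/L=C\varepsilon/L$.

For $2\le|t|\le L$, we have $\|q_1-q_0\|_2^2\le Ch/(\tau|t|^3)$ by (11), and $\omega(t)\ge c|t|^{-3/2}$. By (13), the conditional divergence is at most $Ch|t|^{-3/2}/L$. This range also contributes at most $C\varepsilon/L$.

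For $|t|<2$, declare $(\lambda,z)$ exceptional if $t$ or $z/h$ is within $L^{-3}$ of $\{-1,0,1\}$. This set has probability at most $C\tau hL^{-3}=o(1/n)$. Off this set, with or without the bump, $W$ is piecewise linear in $z$. There is a bounded number of pieces, each of length at most $h$, and their slopes are $\tau(i-t)$ with $i\in\{-1,0,1\}$. The squared $L_2$ norm of the difference of the conditional laws is therefore at most $C\sum_ih/(\tau|t-i|)$.

For nonexceptional $t$ we have $\omega(t)\ge c|t-i|^{-1/2}$ for each $i$. By (13), the conditional divergence is at most

$$\frac{Ch}{L}\sum_{i=-1}^1|t-i|^{-1/2}.$$

This is integrable in $t$, so the third range contributes at most $C\varepsilon/L$ as well.

Altogether, $n\chi^2(P_j^*,P_0)\le Cn\varepsilon/L=C\kappa\log n$. Lemma 8 applies for small $\kappa$. □

### Proof of Theorem 3

**Upper bound.** Condition on the first half of the sample, and work on the event of Lemma 7 for that half. Put $\delta=\varepsilon_n/h$, with $h$ as in Section 3. For $k=1$ we have $\delta\asymp n^{-1/2}\log n$, and for $k\ge2$ we have $\delta=h^{\gamma-1}$. Since $s\le\gamma-1$, in both cases $\delta^2\le Ch_0^s$.

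Fix $b\in V_0(M)$. By (10), some point of $\hat M$ within $C\varepsilon_n$ of $b$ has a tangent space at angle at most $C\delta$ from $T_b$. Tangent spaces are Lipschitz along any manifold of the class, so the same holds at the nearest point. In the chosen frame, $M$ is thus locally a graph with $G(0)=0$ and $\|DG(0)\|\le C\delta$. The chart density satisfies $|\rho(0)-f(b)|\le C\delta^2$. Since $s\le\gamma-1$, it also satisfies $\|\rho\|_{C^s}\le C$.

On the graph, $|y|/h_l\le C(\delta+h_l)(1+|z|/h_l)^2$. By (3), replacing $\psi$ by one in (4) changes the integral over the graph by at most

$$C(l_*+1)(\delta+h_{l_*})^J\le Ch_0^s.$$

After the replacement, (4) telescopes to $h_0^{-k}a_1(z/h_0)$. The function $a_1$ integrates to one, and all its other moments vanish. Taylor expansion of $\rho$ gives $|\mu(\phi)-f(b)|\le Ch_0^s$.

For $k\ge2$, Lemma 4 with $\theta=1$ gives

$$\mathbb E\big(\hat I(\phi)-\mu(\phi)\big)^2\le Ch_0^{1-2k}/n=Ch_0^{2s}.$$

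For $k=1$, the last term of (4) has mean squared error at most $C\log n/(nh_{l_*})\le C/(nh_0)$. Consider one of the other terms, without its factor $h_l^{-1}$, and let $Z$ be the corresponding variable of Lemma 4. Since $\tilde a_2$ vanishes near zero, the kernel vanishes unless $|v_1|\ge c$ in the frame. For such $v$, we have $|v^T(b'-b)|\ge c|b'-b|$ for all $b'\in M$ in a small fixed ball about $b$.

By (5), the integral in (6) is then at most $C(1+|b'-b|/h_l)^{-2}$ for $b'$ in this ball. By (6), it is at most $Ch_l$ outside the ball. Hence $\mathbb EZ^2\le C\,\mathbb E|Z|\le Ch_l$, with no logarithm. The root mean squared errors of these terms add up to at most $C\sum_l(nh_l)^{-1/2}\le C(nh_0)^{-1/2}=Ch_0^s$.

Truncation does not increase the error, and the excluded event contributes $O(n^{-2})$. So $\mathbb E(\hat f(b)-f(b))^2\le Ch_0^{2s}$ at every visible point. We integrate this bound and use $\mathrm{vol}(M)\le\Lambda$.

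**Lower bound.** Use the fixed manifold $M_*$, whose flat disc is visible, and let $f_*$ be the constant density of $\mu_*$. Let $w_1\neq0$ be a smooth function with integral zero that is supported in $B(0,2)$. Take $N\asymp h_0^{-k}$ disjoint balls $B(z_j,2h_0)$ with $|z_j|\le r_0/2$. For $\nu\in\{0,1\}^N$, put

$$f_\nu=f_*+\kappa h_0^s\sum_j\nu_j\,w_1\big((z-z_j)/h_0\big)$$

on the disc, and $f_\nu=f_*$ elsewhere. For small $\kappa$ these laws belong to $\mathcal M_s$, and $f_\nu\ge f_*/2$.

Changing one $\nu_j$ changes the conditional density of $W$ by at most $Ch_0^sq_0$, where $q_0$ is defined as before with $h_0$ in place of $h$. On the support of $q_0$, each conditional law dominates $c/|\lambda|$ times Lebesgue measure. So the $\chi^2$ divergence for one observation is at most $Ch_0^{2s+2k-1}=C/n$, and that for the whole sample is bounded.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\nu$ then has expected Hamming error at least $cN$ at some $\nu$. The perturbations have disjoint supports and squared $L_2$ norms of order $h_0^{2s+k}$. The risk is therefore at least $cNh_0^{2s+k}\asymp h_0^{2s}$. □

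## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* **47**, 177–204.

Beran, R., Feuerverger, A. and Hall, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Statist.* **24**, 2569–2592.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20**, 1970–1984.

Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Ann. Statist.* **22**, 1976–1992.

Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. *Electron. J. Stat.* **15**, 2179–2223.

Candès, E. J. and Donoho, D. L. (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* **30**, 784–842.

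Cholaquidis, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* **28**, 504–524.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* **40**, 941–963.

Hoderlein, S., Klemelä, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* **26**, 804–837. We refer to the version of June 17, 2008.

Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* **26**, 2790–2814.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* **15**, 153–155.

Kim, A. K. H. and Zhou, H. H. (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.* **9**, 1562–1582.

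Lim, K., Ye, T. and Han, F. (2025). A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654.

Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbf R^2$ and $\mathbf R^3$. *SIAM J. Math. Anal.* **24**, 1215–1225.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
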